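# Randomly Monitored Qubit Stabilizer Codes with Transversal Non-Clifford Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantum codes keep all of their encoded information when nearly every physical qubit is measured in a random Pauli basis. We ask whether a code can be this robust and also have a transversal non-Clifford gate. For qubit stabilizer codes, and gates that are tensor products of single-qubit unitaries, the answer is no: under uniformly random Pauli measurements, such a gate limits the measurement threshold to at most $3/4$. If the logical gate has level at least $\ell\ge3$ in the Clifford hierarchy, the threshold is also at most $15\cdot 2^{-\ell/2}$. Concatenated Reed–Muller codes reach $2^{-\ell}$, so the best possible threshold is $2^{-\Theta(\ell)}$. For the same codes and gates, we improve the Pastawski–Yoshida bound on the erasure threshold from $1/3$ to $1/4$ for non-Clifford gates, and from $1/\ell$ to $O(2^{-\ell/2})$ at level $\ell$. No locality, symmetry, non-degeneracy or CSS structure is assumed.

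## I. Introduction

A quantum computer must hide its logical qubits from an environment that looks at physical qubits one at a time. Yet the safest way to compute is to rotate those same qubits one at a time, by a transversal gate. It is natural to suspect that these two demands conflict.

Lee and Yoshida [1] found that the first demand alone can be met remarkably well. Many codes retain their information under random single-qubit Pauli measurements as long as any fixed fraction of the qubits is left unmeasured. Related phase diagrams appear in [2, 3]. Transversal Clifford gates are compatible with this behavior. The concatenated five-qubit code has one and attains threshold $1$, and numerically so does the concatenated seven-qubit code [1].

The concatenated 15-qubit code, which has a transversal $\pi/8$ gate, has a threshold of only about $0.6$. This led Lee and Yoshida to suggest that transversal gates and information preservation might be related. We ask a definite question: *can any code with a transversal non-Clifford gate have measurement threshold one?*

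In the model of [1], each qubit is independently measured in the $X$, $Y$ or $Z$ basis with probabilities $(p_X,p_Y,p_Z)=p_m(\alpha_X,\alpha_Y,\alpha_Z)$, and is otherwise left alone. Let $P_{\rm destroy}$ be the probability that the encoded information is not fully retained. The measurement threshold $p_m^{th}$ of a family of codes is the supremum of the $p_m$ for which $P_{\rm destroy}\to0$. The erasure threshold $p_e^{th}$ is defined in the same way for qubit loss. Measurements are *uniform* when $\alpha_X=\alpha_Y=\alpha_Z=1/3$.

Consider any family of qubit stabilizer codes in which a product of single-qubit unitaries implements a logical gate of level at least $\ell\ge3$. Our main result is that, under uniform measurements,

$$
p_m^{th}\le 3q_\ell,\qquad p_e^{th}\le q_\ell,\qquad 
q_\ell\equiv\min\left\{\frac1{\lfloor(\ell+1)^2/4\rfloor},\ 5\cdot2^{-\ell/2}\right\}. \tag{1}
$$

Since $q_3=1/4$, a non-Clifford gate forces $p_m^{th}\le3/4$. We also show that both thresholds can exceed $2^{-\ell}$. Exponential decay is therefore the true behavior, although we do not determine the constant in the exponent.

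The closest earlier result is the bound $p_e^{th}\le1/\ell$ of Pastawski and Yoshida [4]. It uses the nested commutators of Bravyi and König [5], which were developed further in [6]. That bound stops just short of our question. Uniform monitoring measures a given basis with probability at most $1/3$, so ruling out $p_m^{th}=1$ by this route requires a constant strictly below $1/3$. Moreover, $1/\ell$ is optimal for qudits of growing dimension, so an improvement must use the size of the alphabet.

Recent work constrains the check weights [7] and the rate and distance [8] of codes with transversal non-Clifford gates. Such constraints do not by themselves bound thresholds. The toric code, for example, has vanishing rate and relative distance but has $p_e^{th}=1/2$.

We borrow two tools from outside quantum coding. One is a comparison between bit flips and erasures [9–11]. The other is a quadratic form that Li [12], building on Friedgut [13], used to solve the fractional version of Talagrand's discrete convexity problem. The hypothesis of Li's theorem can fail in our setting, and our main technical step adapts his argument to linearly dependent coordinates.

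Section II reduces the problem to binary linear algebra and states the bounds. Section III treats concatenated Reed–Muller codes, and Section IV lists what remains open. The two main proofs are in the appendices.

## II. Some theorems about transversal gates under monitoring

### A. Transversal gates and measured logical operators

Consider a stabilizer code on $n$ qubits with stabilizer group $\mathcal S$. Let $\mathcal L$ be the group of Pauli operators that commute with $\mathcal S$. Pauli measurements retain the encoded information if and only if no product of the measured operators is a non-trivial logical operator [1, Theorem 2]. An erasure is correctable if and only if the erased set supports no such operator.

**Clifford hierarchy:** Write $[V,P]=VPV^\dagger P^\dagger$. Following [4], let $\mathcal P_0$ consist of the scalar unitaries. Let $\mathcal P_{j+1}$ consist of the unitaries $V$ with $[V,P]\in\mathcal P_j$ for every Pauli operator $P$. Then $\mathcal P_2$ is the Clifford group.

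A *transversal gate* is a product $U=U_1\otimes\cdots\otimes U_n$ of single-qubit unitaries that preserves the code space. It has *level at least $\ell$* if its logical action is not in $\mathcal P_{\ell-1}$. Thus level at least $3$ means non-Clifford.

**Rotation axes:** We first dispose of two trivial cases.

- If a Bell pair is a tensor factor of the code space, we delete it. The gate preserves both factors, so its logical action changes only by a phase.
- If every stabilizer acts trivially on some qubit, then measuring or erasing that qubit destroys information. Theorems 1 and 2 below then hold at once, because in each the stated lower bound is smaller than $q$.

For all remaining codes we use a theorem of Zeng, Cross and Chuang [14, Theorem 1 and Lemma 5], obtained independently by Gross and Van den Nest [15]. It states that every factor of a transversal gate has, up to a phase, the form

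$$
U_s=L_s\,e^{i\theta_sR_s},\qquad L_s\ \text{a single-qubit Clifford gate},\quad R_s\in\{X,Y,Z\}. \tag{2}
$$

We call $R_s$ the *axis* of qubit $s$. From now on, we identify binary words with their supports.

**Lemma 1.** *Suppose that $U$ has the form (2) and has level at least $\ell\ge3$. Then there are a subspace $C_0\subseteq\mathbb F_2^n$ and cosets $A_1,\dots,A_\ell$ of $C_0$ with the following properties.*

*i) For all $a_1\in A_1,\dots,a_\ell\in A_\ell$, we have $a_1\cap\dots\cap a_\ell\neq\emptyset$.*

*ii) Suppose that the information survives either the erasure of a set $T$, or single-qubit Pauli measurements that include $R_s$ for every $s\in T$. Then each $A_j$ contains a word disjoint from $T$.*

*Proof.* Put $R_s'=U_sR_sU_s^\dagger$, which is a Pauli operator up to a sign. For a Pauli operator $P$, let $a(P)$ be the set of $s$ such that $P$ anticommutes with $R_s$. Define $a'(P)$ in the same way from $R'_s$. Set $C_0=a(\mathcal S)$ and $C_1=a(\mathcal L)$.

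The operator $R^u=\prod_{s\in u}R_s$ preserves the code space exactly when $u\in C_0^\perp$. It acts there as a scalar exactly when $u\in C_1^\perp$. Conjugation by $U$ changes neither property, so

$$
a'(\mathcal S)=C_0,\qquad a'(\mathcal L)=C_1 .
$$

For $P_1,\dots,P_\ell\in\mathcal L$, define $K_0=U$ and $K_j=[K_{j-1},P_j]$. By the assumption on the level, we can choose $P_1,\dots,P_{\ell-1}$ so that $K_{\ell-1}$ is not a scalar on the code space. We can then choose $P_\ell$ so that $K_\ell$ is not the identity there. This remains true when each $P_j$ is multiplied by any stabilizer. As these stabilizers vary, the words $a_1=a(P_1)$ and $a_j=a'(P_j)$ for $j\ge2$ range independently over cosets $A_j\subseteq C_1$ of $C_0$.

Define

$$
\Phi_j=\exp\Big(i\,2^j\sum_{s\in a_1\cap\dots\cap a_j}\theta_sR'_s\Big).
$$

Equation (2) gives $K_1=\Phi_1P'$ for some Pauli operator $P'$. Also $[\Phi_{j-1},P_j]=\Phi_j$, since the commutator doubles the angles on $a_j$ and cancels the others. Hence $K_2=\pm\Phi_2$, and $K_j=\Phi_j$ for $j\ge3$. An empty intersection would make $K_\ell$ the identity, which proves i).

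Under the hypothesis of ii), no $u\subseteq T$ belongs to $C_0^\perp\setminus C_1^\perp$. The restrictions of $C_0$ and $C_1$ to $T$ therefore have the same dual, so they coincide. Every coset of $C_0$ in $C_1$ then contains a word that vanishes on $T$. ∎

**Safe sets:** Call $T$ *safe* if each $A_j$ contains a word disjoint from $T$. Subsets of safe sets are safe. A *$q$-random set* contains each qubit independently with probability $q$. Let $\epsilon(q)$ be the probability that a $q$-random set is not safe.

If $p_X,p_Y,p_Z\ge q$, each qubit is independently measured along its axis with probability at least $q$. Lemma 1 then gives

$$
P_{\rm destroy}\ge\epsilon(q). \tag{3}
$$

The same inequality holds for erasure at rate $q$. If $U$ is diagonal, it suffices that $p_Z\ge q$.

### B. Measurement threshold v.s. Clifford hierarchy

Both of the following bounds hold for every $n$ and for any number of logical qubits.

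**Theorem 1.** *Let a qubit stabilizer code have a transversal gate of level at least $\ell\ge3$, and let $q=1/\lfloor(\ell+1)^2/4\rfloor$. Under random Pauli measurements with $p_X,p_Y,p_Z\ge q$, or under erasure at rate at least $q$,*

$$
P_{\rm destroy}\ge\frac1{2\ell^2}.
$$

The idea is easiest to see at $\ell=3$, where $q=1/4$. By Lemma 1, no word of $A_1$ is covered by two safe sets. Suppose that $1/4$-random sets are nearly always safe. Then two typical bit-flip patterns of rate $1/4$ never differ by a word of $A_1$, so one can distinguish $C_0$ from $A_1$ through such noise.

However, a bit flipped with probability $1/4$ is no more informative than a bit revealed with probability $1/4$. Revealing a safe set says nothing about the coset, which gives a contradiction. Appendix A gives the proof for all $\ell$.

**Theorem 2.** *Let a qubit stabilizer code have a transversal gate of level at least $\ell\ge5$, and let $q=5\cdot2^{-\ell/2}$. Under random Pauli measurements with $p_X,p_Y,p_Z\ge q$, or under erasure at rate at least $q$,*

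$$
P_{\rm destroy}\ge2^{-\ell^2}.
$$

Here the idea is that intersecting with a uniformly random word of $A_j$ tends to halve a set. After $\ell-2$ such steps, we show that what remains can be covered by two safe sets unless $\epsilon(q)\ge 2^{-\ell^2}$. Such a cover would contradict Lemma 1. The proof is in Appendix B.

Neither lower bound depends on $n$, so we obtain Eq. (1) and its non-uniform version.

**Corollary 1.** *If every code in a family of qubit stabilizer codes has a transversal gate of level at least $\ell\ge3$, then*

$$
p_e^{th}\le q_\ell,\qquad \min(\alpha_X,\alpha_Y,\alpha_Z)\;p_m^{th}\le q_\ell .
$$

The first few values are as follows. The exponential term in $q_\ell$ takes over at $\ell=18$.

| Level $\ell$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Bound on $p_e^{th}$ from [4] | $1/3$ | $1/4$ | $1/5$ | $1/6$ |
| New bound on $p_e^{th}$ | $1/4$ | $1/6$ | $1/9$ | $1/12$ |
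| Bound on uniform $p_m^{th}$ | $3/4$ | $1/2$ | $1/3$ | $1/4$ |

### C. Several blocks and subsystem codes

The appendices use only the conclusion of Lemma 1. The results therefore extend to two further settings.

**Diagonal gates on several blocks:** Let $U=\bigotimes_sU_s$, where $U_s$ is a diagonal gate on the $s$-th qubits of several copies of one code. A transversal CCZ gate is an example. Take $R_s=Z$, and define $C_0$ and $C_1$ from a single copy.

All the $K_j$ are now diagonal. For diagonal $K$, the commutator $[K,P]$ is multiplicative in $K$, and

$$
[K,PP']=[K,P]\;P[K,P']P^\dagger .
$$

So $K_\ell$ is a product of Pauli conjugates of $\ell$-fold commutators in which each $P_j$ acts on a single block. If $U$ has level at least $\ell$, one of these acts non-trivially on the code space. It is supported on the positions in $a(P_1)\cap\dots\cap a(P_\ell)$. This proves i), and the proof of ii) is unchanged.

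**Subsystem codes:** Suppose that a product of single-qubit unitaries acts on the stabilized space as a gauge unitary tensored with a logical gate of level at least $\ell$. Let $\mathcal L$ be the group of bare logical Pauli operators. Then $u\in C_1^\perp$ means that $R^u$ acts only on the gauge qubits, which is again invariant under conjugation by $U$.

A qubit untouched by the stabilizers either carries a non-trivial dressed logical operator or is a gauge qubit that can be deleted. The proof of Lemma 1 now applies, with the preservation criterion of [1, Theorem 3].

## III. Randomly monitored concatenated Reed–Muller codes

We now show that the best threshold decays no faster than exponentially.

### A. Arbitrary level

The quantum Reed–Muller code (see, e.g., [14]) has $n=2^{\ell+1}-1$ qubits, labeled by the nonzero vectors $x\in\mathbb F_2^{\ell+1}$. Its logical states are

$$
|\bar b\rangle\propto\sum_{y\in\mathbb F_2^{\ell+1}}\big|(b+y\cdot x)_{x\ne0}\big\rangle,\qquad b=0,1 .
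$$

Every word in $|\bar b\rangle$ has weight $-b$ modulo $2^\ell$. Hence the level-$\ell$ gate $\mathrm{diag}(1,e^{2\pi i/2^\ell})$ and its inverse are transversal. They remain transversal under concatenation.

**Theorem 3.** *For $\ell\ge3$ and any measurement frequencies, the concatenations of this code with itself satisfy $p_m^{th}\ge p_e^{th}>2^{-\ell}$.*

*Proof.* The supports of $Z$-type representatives of $\bar Z$ are the odd-sized sets of labels that sum to zero. The supports of $X$-type representatives of $\bar X$ are the sets $\{x\neq0:y\cdot x=0\}$, which are also of this kind. Since the code is CSS, an erasure is uncorrectable exactly when it contains an odd zero-sum set.

There are at most $n^{w-1}/w!$ zero-sum sets of size $w$, and none of size $1$. For an erasure rate $p\le2/n$, the failure probability of one block is therefore

$$
F(p)\le\sum_{w=3,5,\dots}\frac{n^{w-1}p^w}{w!}=p\left(\frac{\sinh np}{np}-1\right)\le0.82\,p .
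$$

Decode one layer at a time, treating failed blocks as erased. The failure probability is then at most an iterate of $F$, which tends to zero. Thus $p_e^{th}\ge2/n>2^{-\ell}$. Finally, $p_m^{th}\ge p_e^{th}$ because a correctable set supports no non-trivial logical operator [1]. ∎

Together with Corollary 1, this places the best uniform measurement threshold at level $\ell$ between $2^{-\ell}$ and $15\cdot2^{-\ell/2}$.

### B. 15-qubit code

**Erasure threshold:** For $\ell=3$ we can compute $F$ exactly. A set is correctable when its affine hull in $\mathbb F_2^4$ misses the origin. The affine subspaces missing the origin have sizes $8,4,2,1,0$, and there are $15,105,105,15,1$ of them respectively. Give them weights $1,-1,3,-21,91$. The weights of those containing any given one then sum to $1$. With $z=1-p$, this gives

$$
1-F(p)=15z^7-105z^{11}+315z^{13}-315z^{14}+91z^{15}.
$$

In particular, $F(0.19)\approx0.184$ and $F(0.2)\approx0.208$.

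The probability of an increasing event that depends on at least two coordinates meets the diagonal at most once in $(0,1)$, and it crosses from below [16]. So the iterates of $F$ tend to $0$ for $p\le0.19$ and to $1$ for $p\ge0.2$. The best erasure threshold of qubit stabilizer codes with a transversal non-Clifford gate therefore lies in $[0.19,\,0.25]$.

**Measurement threshold:** The same recursion, started at $p_Z$, gives the probability that the $Z$ measurements alone measure $\bar Z$. Hence this code has $p_m^{th}\le0.6$ under uniform measurements, consistent with the numerical value in [1].

## IV. Outlook

A transversal gate on a qubit stabilizer code singles out an axis on each qubit. If the logical gate is non-Clifford, measuring a random quarter of the qubits along these axes destroys information with probability at least $1/18$. Three points deserve further study.

**Optimal constants:** We do not know whether $3/4$ and $1/4$ can be approached. At high levels, the gap between $2^{-\ell}$ and $2^{-\ell/2}$ also remains. In our proof, the square root comes from the factor $q^{-r}$ in Lemma 3.

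**Qudit codes:** The restriction to qubits matters. For a prime $d$, encode $b\in\mathbb F_d$ as the uniform superposition of the words $(g(x))_{x\ne0}$, where $g(0)=b$ and $\deg g\le r=\lfloor(d-2)/\ell\rfloor$ (compare [17]). The identity $\sum_{x\ne0}g(x)^\ell=-b^\ell$ gives a transversal phase gate of degree $\ell$. The code corrects any $r$ erasures among its $d-1$ qudits, so it attains $1/\ell$ as $d\to\infty$. It would be interesting to know how large $d$ must be for the decay in $\ell$ to become polynomial.

**Constant-depth gates:** We used the single-qubit form (2) in an essential way. Our argument does not settle whether a non-Clifford gate implemented by a constant-depth circuit on a topological code is compatible with $p_m^{th}=1$.

## Appendix A: Proof of Theorem 1

By Eq. (3), it suffices to bound $\epsilon(q)$ from below. We first show that intersecting with a well-chosen word turns a random set into a sparser one.

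**Lemma 2.** *Let $0\le t<t'$ with $t+t'\le1$, and put $q=(t'-t)^2/(t+t')$. For each $j$, there is a coupling of a $t$-random set $T$ and a $t'$-random set $T'$ such that*

$$
\Pr\big(T'\cap a\subseteq T\ \text{ for some }a\in A_j\big)\ge1-\sqrt{2\epsilon(q)} .
$$

*Proof.* Let $\beta$ be a uniform bit. Draw $w$ uniformly from $C_0$ if $\beta=0$, and from $A_j$ if $\beta=1$. We compare two ways to observe $w$, writing $\mathcal I$ for mutual information in nats.

The *clean observation* reveals a $q$-random set and the values of $w$ on it. If the set is safe, these values have the same law for both choices of $\beta$. So the clean observation carries at most $\epsilon(q)\ln2$ information about $\beta$.

The *noisy observation* reveals a $(t+t')$-random set $V$ and the values of $w+e$ on $V$. Here $e\subseteq V$ contains each element of $V$ independently with probability $\delta=t/(t+t')$.

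The noisy observation is no more informative than the clean one. This is a known comparison [9–11], and we include its proof. Let $h$ be the binary entropy and put $r'=\delta+(1-2\delta)r$. The function $(1-2\delta)^2h(r)-h(r')$ is concave in $r$, because its second derivative is

$$
(1-2\delta)^2\left(\frac1{r'(1-r')}-\frac1{r(1-r)}\right)\le0 .
$$

Now let $x$ be a bit with any joint law with $\beta$, and let $x'$ be $x$ flipped independently with probability $\delta$. Jensen's inequality, applied to $r=\Pr(x=1\mid\beta)$, gives

$$
\mathcal I(\beta;x')\le(1-2\delta)^2\,\mathcal I(\beta;x).
$$

The noisy observation of one bit therefore carries at most

$$
(t+t')(1-2\delta)^2\,\mathcal I(\beta;x)=q\,\mathcal I(\beta;x),
$$

which is exactly what the clean observation of that bit carries. This also holds conditionally on the observations of all other coordinates. By the chain rule, we may thus replace noisy coordinates by clean ones, one at a time, without decreasing the information.

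Let $\Delta$ be the total variation distance between the laws of the noisy observation for $\beta=0$ and $\beta=1$. Each law is at distance $\Delta/2$ from their average. Pinsker's inequality gives $\Delta^2/2\le\epsilon(q)\ln2$, so $\Delta\le\sqrt{2\epsilon(q)}$.

Couple $(V,w,e)$, drawn with $\beta=0$, to $(V',w',e')$, drawn with $\beta=1$, so that their observations agree with probability $1-\Delta$. Set $T=e$ and $T'=V'\setminus e'$. These sets are $t$-random and $t'$-random respectively.

When the observations agree, we have $V=V'$, and the word $a=w+w'\in A_j$ satisfies $a\cap V=e+e'$. An element of $T'\cap a$ lies in $e+e'$ but not in $e'$. It therefore lies in $e=T$. ∎

*Proof of Theorem 1.* Put $u=\lfloor\ell/2\rfloor$, $v=\lceil\ell/2\rceil$ and $t_j=q\,j(j+1)/2$. Since

$$
\frac{u(u+1)}2+\frac{v(v+1)}2=\left\lfloor\frac{(\ell+1)^2}4\right\rfloor,
$$

we have $t_u+t_v=1$. For $1\le j\le v$ we have

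$$
t_{j-1}+t_j\le1,\qquad \frac{(t_j-t_{j-1})^2}{t_j+t_{j-1}}=\frac{(qj)^2}{qj^2}=q .
$$

Write $\epsilon=\epsilon(q)$ and fix any $j\le v$ of the cosets. We claim that, with probability at least $1-j\sqrt{2\epsilon}$, a $t_j$-random set is disjoint from some intersection of $j$ words, one from each of these cosets. For $j=0$ the random set is empty. The step from $j-1$ to $j$ follows from Lemma 2 with $(t,t')=(t_{j-1},t_j)$ and a union bound.

Apply the claim to a $t_u$-random set with the cosets $A_1,\dots,A_u$. Apply it also to the complement of that set, which is $t_v$-random, with the cosets $A_{u+1},\dots,A_\ell$. If $\ell\sqrt{2\epsilon}<1$, both events occur for some outcome. The resulting words satisfy $a_1\cap\dots\cap a_\ell=\emptyset$, contrary to Lemma 1. Hence $\epsilon\ge1/(2\ell^2)$. ∎

## Appendix B: Proof of Theorem 2

Throughout, $q=5\cdot2^{-\ell/2}<1$, $\rho=q/(1-q)$ and $\epsilon=\epsilon(q)$.

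**Rank:** Let $C$ be the span of $C_0,A_1,\dots,A_\ell$, so that $\dim C/C_0\le\ell$. Let $v_s$ be the linear functional $w\mapsto w_s$ on $C$. The *span*, *rank* and *independence* of a set of qubits refer to these functionals.

Let $f(W)$ be the indicator that $W$ is safe. A word of $C$ is disjoint from $W$ exactly when the span of $W$ annihilates it. So $f(W)$ depends only on that span.

**A quadratic form:** For a real function $g$ on sets of qubits, define

$$
(\Gamma_Gg)(W)=g(W\cup G),\qquad D_T=\prod_{s\in T}(1-\Gamma_s),\qquad m_g(T)=\mathbb E\,D_Tg ,
$$

where $\mathbb E$ averages over a $q$-random set $W$.

The products of the functions $\chi_s=(q-1_{s\in W})/\sqrt{q(1-q)}$ form an orthonormal basis. In one coordinate, $\mathbb E(g\chi_s)=\sqrt\rho\;\mathbb E D_sg$. Parseval's identity thus reads

$$
\sum_T\rho^{|T|}m_g(T)^2=\mathbb E\,g^2 .
$$

For the indicator $f$, this gives

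$$
m_f(\emptyset)=1-\epsilon,\qquad\sum_{T\ne\emptyset}\rho^{|T|}m_f(T)^2=\epsilon(1-\epsilon). \tag{B1}
$$

In this notation, the quadratic form of [12] is

$$
\Lambda_S(g)=\sum_{T\subseteq S}(-1)^{|T|}m_g(T)^2=(\mathbb E\otimes\mathbb E)\prod_{s\in S}(1-D_s\otimes D_s)\,(g\otimes g). \tag{B2}
$$

Each factor can be written as

$$
1-D_s\otimes D_s=\Gamma_s\otimes1+1\otimes\Gamma_s-\Gamma_s\otimes\Gamma_s. \tag{B3}
$$

The next lemma controls $\Lambda_S$ by the rank of $S$, however large $S$ is.

**Lemma 3.** *If $g(W)$ depends only on the span of $W$, and $S$ has rank at most $r$, then*

$$
|\Lambda_S(g)|\le\Big(\frac6q\Big)^r\sum_{T\subseteq S}\rho^{|T|}m_g(T)^2 .
$$

*Proof.* Apply the factors in (B2) one at a time. We maintain a sum of terms $\pm\Gamma_Gg\otimes\Gamma_Hg$ in which $G$ and $H$ are independent subsets of $S$. At the start there is one term, with $G=H=\emptyset$.

If $v_s$ lies in the span of $G$ or in the span of $H$, then $D_s\otimes D_s$ annihilates the term. The factor for $s$ then leaves that term unchanged. Otherwise, (B3) splits the term into three, in which $s$ is added to $G$, to $H$, or to both. The sets remain independent, so $|G|,|H|\le r$ throughout.

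To count the terms, give each one the weight $\gamma^{-|G|-|H|}$ with $\gamma=1+\sqrt2$. Since $2\gamma^{-1}+\gamma^{-2}=1$, the total weight stays equal to $1$. At the end there are therefore at most $\gamma^{2r}\le6^r$ terms.

Finally, $\Gamma_G=\sum_{T\subseteq G}(-1)^{|T|}D_T$. The Cauchy–Schwarz inequality and $1+\rho^{-1}=q^{-1}$ give

$$
(\mathbb E\,\Gamma_Gg)^2\le q^{-|G|}\sum_{T\subseteq G}\rho^{|T|}m_g(T)^2\le q^{-r}\sum_{T\subseteq S}\rho^{|T|}m_g(T)^2 .
$$

The same bound holds for $H$, so the right-hand side bounds the absolute value of each term. ∎

*Proof of Theorem 2.* Draw $a_j\in A_j$ uniformly and independently for $j\le\ell-2$. Put

$$
B=a_1\cap\dots\cap a_{\ell-2},\qquad \pi(T)=\Pr(T\subseteq B),\qquad Q=2^{\ell-2}.
$$

If $I$ is independent, the restriction of $C$ to $I$ has dimension $|I|$. The restriction of $C_0$ then has dimension at least $|I|-\ell$. Hence

$$
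\pi(I)\le Q^{\ell-|I|}. \tag{B4}
$$

The set $B$ is never a union of two safe sets $G$ and $H$. If it were, we could choose $a_{\ell-1}$ disjoint from $G$ and $a_\ell$ disjoint from $H$, contradicting Lemma 1.

Expand every factor of $\Lambda_B(f)$ by (B3). Each resulting term has the form $\pm(\mathbb E\,\Gamma_Gf)(\mathbb E\,\Gamma_Hf)$ with $G\cup H=B$. One of $G$ and $H$ is not safe, so one of $\Gamma_Gf$ and $\Gamma_Hf$ vanishes identically. Thus $\Lambda_B(f)=0$. Averaging over $B$ gives

$$
\sum_T(-1)^{|T|}\,\pi(T)\,m_f(T)^2=0. \tag{B5}
$$

We group this sum by greedy bases, as in Whitney's broken-circuit expansion [18]. Scan $T$ in increasing order, and keep $s$ when $v_s$ is outside the span of the earlier elements. The kept elements form an independent set $I$, the *greedy basis* of $T$. For each $s\in T\setminus I$, the functional $v_s$ is the sum of a unique subset of $\{v_i:i\in I,\ i<s\}$.

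For an independent set $I$, let $O(I)$ consist of all $s\notin I$ for which $v_s$ is such a sum with an odd number of terms. A word of $C$ that contains $I$ contains all of $O(I)$. It contains no $s$ for which the sum has an even number of terms. Consequently, if $T$ has greedy basis $I$, then

$$
\pi(T)=\begin{cases}\pi(I)&\text{if }T\setminus I\subseteq O(I),\\[2pt] 0&\text{otherwise.}\end{cases}
$$

Conversely, $I\cup J$ has greedy basis $I$ for every $J\subseteq O(I)$. Distinct pairs $(I,J)$ therefore give distinct sets.

We have $O(\emptyset)=\emptyset$ and $m_f(I\cup J)=m_{D_If}(J)$. Equation (B5) becomes

$$
(1-\epsilon)^2+\sum_{I\ne\emptyset}(-1)^{|I|}\,\pi(I)\,\Lambda_{O(I)}(D_If)=0,
$$

where the sum runs over independent sets.

The function $D_If$ depends only on the span of its argument, and $O(I)$ has rank at most $|I|$. Lemma 3 and (B4) now give

$$
(1-\epsilon)^2\le Q^\ell\sum_{I\ne\emptyset}\Big(\frac6{Qq\rho}\Big)^{|I|}\sum_{J\subseteq O(I)}\rho^{|I\cup J|}\,m_f(I\cup J)^2 .
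$$

Our choice of $q$ ensures that $Qq\rho\ge Qq^2=25/4>6$. The sets $I\cup J$ are distinct and nonempty, so (B1) bounds the right-hand side by $Q^\ell\epsilon(1-\epsilon)$. It follows that

$$
\epsilon\ge\frac1{1+Q^\ell}\ge2^{-\ell^2}.
$$

Equation (3) completes the proof. ∎
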